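# Optimal Similar Tests via Conditional Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A test is *similar* if its rejection probability is exactly the same under every null distribution. For null models without a complete sufficient statistic, it has been unclear how much power this requirement costs. We determine the cost for every null hypothesis on a finite alphabet. Let $V$ be the complex Zariski closure of the null. A similar test needs $\Theta(h(Q,V)^{-2})$ observations to detect an alternative $Q$, where $h$ is the Hellinger distance extended to complex vectors. One unbiased test attains this order at all alternatives, including those near singularities. We also show that similar tests attain the local power of the likelihood ratio test at regular points, and we find the optimal exponent of exact p-values and e-values. Similarity parallels an idea from out-of-distribution generalization: obtain invariance to a nuisance by removing the range of a conditional mean.

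## 1 Introduction

A composite null hypothesis contains unknown nuisance parameters. Neyman & Pearson (1933) proposed to handle them by tests whose level does not depend on their values. For log-linear models, conditioning on a sufficient statistic gives such tests, as in Fisher's exact test. Conditioning generally fails for curved or latent variable models. For these, Wijsman (1958) and Linnik (1968) developed other ways to produce similar tests. To our knowledge, the basic quantitative question has remained open: *how powerful can a similar test of a general hypothesis be?*

Our question is suggested by the work of Yi et al. (2023) on correlation shift. They seek a predictor that is independent of a spurious attribute given the class label. They observe that it suffices to control a weaker quantity, the range of the conditional risk over the attribute. We read the label as the hypothesis and the attribute as the nuisance parameter. A bounded statistic whose mean has zero range over the null defines a coin that is independent of the nuisance. The problem is then to equalize one mean while keeping the statistic bounded and informative.

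We first show that invariance on the null forces invariance on its complex Zariski closure $V$. Complex points of $V$ can therefore hide a real alternative (Theorem 1). We then show that this is the only obstruction, by constructing a test with matching sample size at every alternative (Theorem 2).

Finally, we obtain sharp constants in the two classical asymptotic regimes. Similarity costs no local power at regular points (Theorem 3). For large deviations, only the probability vectors in $V$ matter (Theorem 4). The three upper bounds use different randomized tests, and we make no claim of computational efficiency.

## 2 Related Works and Preliminaries

### 2.1 Related Works

**Similar Tests.** Lehmann & Scheffé (1950) characterize similar tests when the null has a boundedly complete sufficient statistic. Diaconis & Sturmfels (1998) make conditional tests computable for log-linear models. Wijsman (1958) and Linnik (1968) treat exponential families with polynomial constraints, using differential operators and ideals of analytic functions. Closest to our setting, McCormack (2025) characterizes the existence of unbiased multinomial tests by separating polynomials, and studies the least sample size at which one exists. We determine the sample size at which a prescribed power is reached.

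**Singular Hypotheses.** The chi-square calibration of the likelihood ratio test fails at singularities (Drton, 2009). Sturma et al. (2024) obtain asymptotically valid tests from incomplete U-statistics of the defining polynomials. Universal inference (Wasserman et al., 2020) is valid in finite samples but conservative. Our tests have exactly the nominal level at every null point.

**Exact P-values and E-values.** Zhang et al. (2024) characterize when nontrivial exact p-values and e-values exist for polytopes of distributions, and study how fast the e-values can grow. Without exactness, optimal multinomial exponents go back to Hoeffding (1965). Theorem 4 gives the exponent under exactness for every null on a finite alphabet. Corollary 1 gives it for every finite null on an arbitrary space.

### 2.2 Problem Setup

Let $\Delta$ be the probability simplex on $[k]$. We observe $X_1,\dots,X_n$ i.i.d. from a point of $\Delta$. The *type* of a sample is its empirical distribution. The null hypothesis is an arbitrary nonempty set $\mathcal P\subset\Delta$.

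The mean of a statistic $\psi:[k]^n\to\mathbb R$ is the polynomial
$$\beta_\psi(z)=\sum_{x\in[k]^n}\psi(x)\,z_{x_1}\cdots z_{x_n}.$$
A test is a statistic $\varphi$ with values in $[0,1]$, read as a rejection probability. The next definition is the analogue of the conditional spurious variation of Yi et al. (2023).

**Definition 1.** The *nuisance variation* of $\psi$ is
$$\mathrm{NV}(\psi)=\sup_{P,P'\in\mathcal P}\big(\beta_\psi(P)-\beta_\psi(P')\big).$$
A test is *similar of level* $\alpha\in(0,1)$ if its nuisance variation is zero and its null mean is $\alpha$. It is also *unbiased* if $\beta_\varphi\ge\alpha$ on $\Delta$. A randomized statistic is *pivotal* if it has the same law under all $P\in\mathcal P$.

Let $H=\{z\in\mathbb C^k:\sum_i z_i=1\}$ and $H_0=\{v\in\mathbb C^k:\sum_i v_i=0\}$. Let $V\subset H$ be the common zero set of all polynomials that vanish on $\mathcal P$, and put $V_+=V\cap\Delta$. Let $D$ be the sum of the degrees of the irreducible components of $V$.

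**Definition 2 (Complex Hellinger Distance).** For $z,z'\in H$, let
$$h(z,z')^2=\sum_{i=1}^k\Big|\sqrt{z_i}-\sqrt{z_i'}\Big|^2,$$
where the principal square root is used. For a set $A$, let $h(Q,A)=\inf_{z\in A}h(Q,z)$.

This is a Euclidean distance between vectors of roots, so it satisfies the triangle inequality.

## 3 Invariance Limits Power

### 3.1 Invariance Extends Beyond the Null

**Proposition 1.**

1. If $\mathrm{NV}(\psi)=0$, then $\beta_\psi$ is constant on $V$.
2. A pivotal statistic has the same law under all $P\in V_+$.
3. If $|\psi|\le B$ and $\beta_\psi=0$ on $\mathcal P$, then a coin with success probability $\frac12+\frac{\psi}{2B}$ is fair under every null distribution.

The first claim is the definition of $V$. The second applies the first to the conditional probability of each event given the sample. The third follows by taking expectations. It turns zero variation of a mean into independence from the nuisance.

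### 3.2 Complex Points Hide Alternatives

The following bound is proved in Appendix A.

**Theorem 1.** Every similar test of level $\alpha$ on $n$ observations satisfies
$$|\beta_\varphi(Q)-\alpha|\le 7\sqrt n\;h(Q,V)\qquad\text{for all }Q\in\Delta.$$

For comparison, call a test *conservative* if we only require $\beta_\varphi\le\alpha$ on $\mathcal P$. For fixed $k$, the sample size of the best conservative test has the classical order $h(Q,\mathcal P)^{-2}$. Section 5 shows that $h(Q,V)$ can be far smaller than $h(Q,\mathcal P)$, even when $\mathcal P=V_+$.

## 4 Constructing Optimal Similar Tests

### 4.1 Guaranteed Sample Size

An unbiased estimator of a polynomial vanishing on $V$ has zero null mean. Near a singularity, however, the signal of a fixed polynomial is very small. Rescaling the estimator makes its range large, and truncating it changes its null mean.

We avoid both problems by choosing the polynomial on one part of the sample and estimating it on the other parts. Averaging over all splits preserves the mean. It also makes the statistic bounded, because random parts of any fixed sample have nearly the same type.

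The constants $R,B$, the polynomials $f_x$ and their unbiased estimators $U_x$ are specified in Appendix B.1. Each $f_x$ vanishes on $V$, has degree at most $D$, and is close to $1$ near $x$.

**Algorithm 1: Testing with zero nuisance variation.**

*Input:* $n$ observations, level $\alpha$, error probability $\gamma$.

1. Set $M=\lceil256B^2\log(1/(\alpha\gamma))\rceil$ and $m=\lfloor n/(3M)\rfloor$. If $m<D$, reject with probability $\alpha$. Otherwise form $M$ blocks of size $3m$.
2. Split a block into parts $S_0,S_1,S_2$ of size $m$, and let $x$ be the type of $S_0$. Put
$$\psi_0=\mathrm{Re}\big(U_x(S_1)\overline{U_x(S_2)}\big)$$
if $\sqrt m\,h(x,V)\ge R$, and $\psi_0=0$ otherwise.
3. Let $\psi$ be the average of $\psi_0$ over all permutations of the block.
4. For each block, toss a coin with success probability $\frac12+\frac\psi{2B}$.
5. Apply the randomized upper-tail test of level $\alpha$ for $M$ fair coins.

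**Theorem 2.** There is a constant $C=C(k,D)$ with the following property. For all $n$, $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$, Algorithm 1 is similar of level $\alpha$ and unbiased. Its power is at least $1-\gamma$ at every $Q\in\Delta$ satisfying
$$n\,h(Q,V)^2\ge C\log\frac1{\alpha\gamma}.$$

Let $n^*(Q)$ be the least sample size at which some similar test of level $\alpha$ has power at least $1-\gamma>\alpha$ at $Q$. Theorems 1 and 2 give
$$\frac{(1-\gamma-\alpha)^2}{49\,h(Q,V)^2}\le n^*(Q)\le\left\lceil\frac{C\log(1/(\alpha\gamma))}{h(Q,V)^2}\right\rceil .$$
The lower bound allows the test to depend on $Q$, whereas Algorithm 1 does not use $Q$. No smoothness of the null or positivity of the probabilities is assumed.

### 4.2 Local Power at Regular Points

Suppose $V\ne H$. Call $P\in V_+$ *regular* if all $P_i>0$ and $P$ is a smooth point of $V$. Let $c$ be the codimension of $V$ in $H$ at $P$, and let $T_P$ be its real tangent space. For real $v\in H_0$, put
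$$\lambda(P,v)=\min_{u\in T_P}\sum_i\frac{(v_i-u_i)^2}{P_i}.$$

**Theorem 3.** There is one sequence of similar tests $\varphi_n$ of level $\alpha$ such that, for every regular $P$ and every real $v\in H_0$,
$$\beta_{\varphi_n}(P+v/\sqrt n)\to\Pr\big(\chi^2_c(\lambda(P,v))>q_{c,\alpha}\big).$$
Here $\chi_c^2(\lambda)$ is a noncentral chi-square variable, and $q_{c,\alpha}$ is the upper $\alpha$-quantile of $\chi^2_c(0)$.

The limit is the local power of the likelihood ratio test of $V_+$. The proof, in Appendix B.2, is a discrete counterpart of Wijsman's differential operator method. It realizes the Gaussian Stein operator (Stein, 1981) by a statistic whose null mean is exactly zero.

### 4.3 Optimal Exponents

An *exact p-value* is uniform on $[0,1]$ under every null distribution. An *exact e-value* is nonnegative and has mean one under every null distribution. Both may be randomized. Define
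$$K(Q)=\min_{P\in V_+}\mathrm{KL}(Q\|P)\in[0,\infty].$$

**Theorem 4.** There are exact p-values $p_n$ and pivotal exact e-values $E_n$ such that, for every $Q\in\Delta$,
$$-\tfrac1n\log p_n\to K(Q)\ \text{ in $Q$-probability},\qquad \tfrac1n\mathbb E_Q\log E_n\to K(Q).$$
No sequence of exact p-values or exact e-values has a larger rate at any $Q$.

The proof is in Appendix B.3. It starts from a product of conservative e-values and adds back a nonnegative unbiased estimate of the mean lost at each factor.

**Corollary 1.** Let $P_1,\dots,P_L,Q$ be distributions on any measurable space. Let $\ell_n$ be the supremum of $\mathbb E_Q\log E$ over pivotal exact e-values for $\{P_1,\dots,P_L\}$ on $n$ observations. Then
$$\ell_n/n\to\min_i\mathrm{KL}(Q\|P_i).$$
If these distributions are atomless, randomization is unnecessary.

## 5 Examples

**An Unobserved Binary Attribute.** Consider a two-way table. The null says that the two variables are independent given an unobserved binary attribute. Then every matrix in $V$ has rank at most two.

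Let the entries of $Q$ be bounded below by a positive constant, so that $h$ is locally equivalent to Euclidean distance. By the Eckart–Young theorem, a nearest complex matrix of rank at most two can be chosen real. When it is close to $Q$, it is positive. After normalization it belongs to the null, since a nonnegative matrix of rank at most two has nonnegative rank at most two (Cohen & Rothblum, 1993).

Hence $h(Q,V)\asymp h(Q,\mathcal P)$, and a similar test detects distance $\delta$ with $O(\delta^{-2})$ observations. This includes alternatives near the singular tables of rank one. A $3\times3$ table within $O(\delta)$ of rank one has determinant $O(\delta^2)$. Averaging estimates of the determinant over independent blocks of fixed size therefore needs order $\delta^{-4}$ observations there.

**A Cusp.** Write $P=(\frac13+a,\frac13+b,\frac13-a-b)$, and let the null be $b^2=a^{2j+1}$ for a fixed $j\ge1$. Then $V$ is the complex curve with this equation, and $\mathcal P=V_+$. Let $Q$ have coordinates $(a,b)=(-\delta,0)$.

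Real null points have $a\ge0$, so $h(Q,\mathcal P)\asymp\delta$. However, $V$ contains $(-\delta,\mathrm i\delta^{j+1/2})$. Every point of $V$ with $|a+\delta|\le\delta/2$ has $|b|\ge(\delta/2)^{j+1/2}$. Thus $h(Q,V)\asymp\delta^{j+1/2}$.

Conservative tests need $\Theta(\delta^{-2})$ observations, while similar tests need $\Theta(\delta^{-(2j+1)})$. The cost of similarity can therefore be an arbitrarily large power of $1/\delta$.

## 6 Conclusion

We used invariance of a conditional mean to determine the power of similar tests on finite alphabets. The sample size is governed by the complex Zariski closure of the null, and the exponent by the probability vectors in that closure. At regular points, the classical local power is attained. We have not optimized the dependence on $k$ and $D$, and we have not treated infinite nulls on continuous sample spaces.

## A Proofs in Section 3

**Proof of Theorem 1.** Fix $z\in V$ and put $h=h(Q,z)$ and $t=nh^2$. We show that $|\beta_\varphi(Q)-\alpha|\le7\sqrt t$. This is trivial for $t>1/2$, so assume $t\le1/2$.

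Let $a_i=\sqrt{z_i}$, $b_i=\sqrt{Q_i}$ and $w=\sum_i b_i(a_i-b_i)$. Since $\sum_i a_i^2=\sum_i b_i^2=1$, we have $2w=-\sum_i(a_i-b_i)^2$. Hence
$$|w|\le h^2/2,\qquad \|a\|^2=1+2\,\mathrm{Re}\,w+h^2\le1+2h^2.$$
It follows that
$$\|a^{\otimes n}-b^{\otimes n}\|^2=\|a\|^{2n}+1-2\,\mathrm{Re}(1+w)^n\le(e^{2t}-1)+2(e^{t/2}-1)\le6t.$$
Also $\|a^{\otimes n}+b^{\otimes n}\|\le1+e^{1/2}$.

By Proposition 1, $\beta_\varphi(z)=\alpha$. Factoring the difference of squares and applying Cauchy–Schwarz gives
$$|\beta_\varphi(Q)-\alpha|\le\|Q^{\otimes n}-z^{\otimes n}\|_1\le\sqrt{6t}\,(1+e^{1/2})\le7\sqrt t.$$
Take the infimum over $z\in V$. ∎

## B Proofs in Section 4

### B.1 Proofs in Section 4.1

In this subsection, constants $C$ depend only on $k$ and $D$.

We use three standard facts about complex varieties (see Harris, 1992). Linear projection does not increase the degree or dimension of an irreducible variety. The Euclidean and Zariski closures of its image agree. A proper projective variety of degree $e$ lies in a hypersurface of degree at most $e$. Reduction to hypersurfaces by projection is also used by Ji et al. (1992).

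**Lemma 1.** Let $W\subset\mathbb C^s$ be an irreducible variety of degree $e\le D$ that misses the open ball $B(0,\rho)$. Some polynomial of degree at most $e$ vanishes on $W$ and has no zero in $B(0,\rho(3D)^{-s})$.

*Proof.* We use induction on $s$. If $W$ is a hypersurface, take its defining polynomial. This covers $s=1$.

Otherwise $\dim W\le s-2$. The image of $W$ in $\mathbb P^{s-1}$ then lies in a hypersurface of degree at most $e$. So a nonzero homogeneous polynomial $G$ of degree at most $D$ vanishes on $W$. Normalize it so that its maximum modulus on the unit sphere is $1$, attained at $v$.

Write $z\in W$ as $z=tv+w$ with $w\perp v$. Then $w\ne0$, since $z\neq0$ and $G(v)\ne0$. The polynomial $p(\zeta)=G(v+\zeta w/\|w\|)$ satisfies $|p(0)|=1$ and
$$|p(\zeta)|\le(1+|\zeta|^2)^{D/2}<2\qquad\text{for }|\zeta|\le D^{-1/2}.$$
By the Schwarz lemma, every zero of $p$ has modulus at least $1/(2\sqrt D)$. If $t\ne0$, then $\|w\|/t$ is a zero. Thus $|t|\le2\sqrt D\|w\|$ in all cases, and $\|w\|\ge\|z\|/(3D)$.

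The closure of the orthogonal projection of $W$ to $v^\perp$ therefore misses $B(0,\rho/(3D))$. Apply the induction hypothesis there and compose with the projection. ∎

**Lemma 2.** Let $x$ be the type of $m$ draws from $y\in\Delta$. The draws may be independent, or taken without replacement from a population of type $y$. Then
$$\Pr\big(\sqrt m\,h(x,y)\ge t\big)\le2ke^{-t^2/k}.$$

*Proof.* Put $N=mx_i$ and $\mu=my_i$. We may assume $\mu>0$. In both cases
$$\mathbb Ee^{\theta N}\le\exp(\mu(e^\theta-1)),$$
because sampling without replacement does not increase expectations of convex functions of the sum (Hoeffding, 1963, Theorem 4).

The Chernoff exponent at $u$, for either tail, is $u\log(u/\mu)-u+\mu$. This is at least $(\sqrt u-\sqrt\mu)^2$, by $\log s\ge1-1/s$ with $s=\sqrt{u/\mu}$. Hence $\Pr(|\sqrt N-\sqrt\mu|\ge t)\le2e^{-t^2}$. A union bound over $i$ finishes the proof. ∎

**Local norms.** For $x\in\Delta$, define
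$$s_i=\frac{\sqrt{x_i}+m^{-1/2}}{\sqrt m},\qquad\|v\|_x^2=\sum_i\frac{|v_i|^2}{s_i^2}.$$
For every $z\in H$,
$$1+\|z-x\|_x\le\big(1+\sqrt m\,h(x,z)\big)^2,\qquad m\,h(x,z)^2\le k+4\|z-x\|_x^2.\tag{1}$$
To see this, put $d_i=|\sqrt{z_i}-\sqrt{x_i}|$. Principal roots have nonnegative real part, so
$$d_i\max(\sqrt{x_i},d_i)\le|z_i-x_i|\le d_i(2\sqrt{x_i}+d_i).$$
The upper bound gives $|z_i-x_i|/s_i\le2\sqrt m\,d_i+md_i^2$, which proves the first inequality. The lower bound gives $\sqrt m\,d_i\le2|z_i-x_i|/s_i$ whenever $\sqrt m\,d_i\ge1$, which proves the second.

**The polynomials.** Set
$$t_0=\sqrt{k\log(4k)},\qquad r=4D(1+t_0)^2,\qquad R=\sqrt{k+4r^2(3D)^{2k}}.$$
Suppose $\sqrt m\,h(x,V)\ge R$. By (1), $V$ is at $\|\cdot\|_x$-distance at least $r(3D)^k$ from $x$. Apply Lemma 1 to each component of $V-x$ in $(H_0,\|\cdot\|_x)$, multiply the resulting polynomials, and normalize.

This gives a polynomial $f_x$ of degree at most $D$. It vanishes on $V$, satisfies $f_x(x)=1$, and has no zero at distance less than $r$ from $x$. Factoring $\zeta\mapsto f_x(x+\zeta v)$ into linear factors yields
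$$|f_x(x+v)-1|\le(1+\|v\|_x/r)^D-1\qquad(v\in H_0).\tag{2}$$
If $\sqrt m\,h(x,V)<R$, put $f_x=0$ and $U_x=0$.

**Lemma 3.** For $m\ge D$, there is a statistic $U_x$ on $m$ observations with $\mathbb E_QU_x=f_x(Q)$ for all $Q\in\Delta$. On every sample $S$ of type $x'$ it satisfies
$$|U_x(S)|\le C\big(1+\sqrt m\,h(x,x')\big)^{2D}.$$

*Proof.* Use the coordinates $u_i=(z_i-x_i)/s_i$. Extend $f_x$ to $\mathbb C^k$ by composing with the orthogonal projection onto $H$ in these coordinates. By (2), it is bounded by $C$ on the unit polydisc. Cauchy's estimates bound its coefficients by $C$. It therefore suffices to treat a monomial $u_{i_1}\cdots u_{i_l}$ with $l\le D$.

Put $Y_{ij}=(\mathbf 1\{X_j=i\}-x_i)/(ms_i)$. An unbiased estimator of the monomial is
$$\frac{m^l}{m(m-1)\cdots(m-l+1)}\sum_{j_1,\dots,j_l\text{ distinct}}Y_{i_1j_1}\cdots Y_{i_lj_l}.$$
The prefactor is at most $C$. By inclusion–exclusion over partitions $\pi$ of $[l]$, the sum is a linear combination, with coefficients depending only on $l$, of the products
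$$\prod_{A\in\pi}\ \sum_{j=1}^m\ \prod_{t\in A}Y_{i_tj}.$$

Let $u'$ be the coordinates of $x'$. Since $ms_i^2\ge\max(x_i,s_i)$,
$$\sum_jY_{ij}=u_i',\qquad\sum_jY_{ij}^2\le\frac{x_i'+x_i}{ms_i^2}\le2+|u_i'|.$$
Use the first identity when $|A|=1$. When $|A|\ge2$, use the second bound and Cauchy–Schwarz. Each product then has modulus at most $(2+\|x'-x\|_x)^l$. Now apply (1). ∎

**Proof of Theorem 2.**

*Boundedness.* Fix any block of size $3m$, and let $y$ be its type. Under a uniform permutation, each part $S_l$ is a sample without replacement from the block. Let $x^{(l)}$ be its type. Lemma 3 and the triangle inequality give
$$|\psi_0|\le C\Big(1+\sum_{l=0}^2\sqrt m\,h(x^{(l)},y)\Big)^{4D}.$$
By Lemma 2, the permutation average of the right side is at most a constant $B=B(k,D)\ge1$. Thus $|\psi|\le B$ on every block, and the coins are well defined.

*Similarity and unbiasedness.* Under i.i.d. sampling, permutations preserve the mean and the three parts are independent. Hence
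$$\beta_\psi(Q)=\mathbb E_Q|f_x(Q)|^2,$$
where $x$ is the type of $S_0$. This is nonnegative on $\Delta$ and zero on $\mathcal P$. The coins are therefore i.i.d., fair under the null, and have success probability at least $1/2$ under every $Q$. The power of the upper-tail binomial test increases with this probability. So the test is similar and unbiased.

*Power.* Since $h(Q,V)^2\le2$, the hypothesis of the theorem with $C$ large implies $m\ge D$ and $\sqrt m\,h(Q,V)\ge R+t_0$.

By Lemma 2, $\sqrt m\,h(x,Q)\le t_0$ with probability at least $1/2$. On this event $\sqrt m\,h(x,V)\ge R$, and (1) gives $\|Q-x\|_x\le r/(4D)$. By (2),
$$|f_x(Q)-1|\le e^{1/4}-1<1/2.$$
Thus $\beta_\psi(Q)\ge1/8$, and each coin succeeds with probability at least $\frac12+\frac1{16B}$.

By Hoeffding's inequality, the binomial test rejects whenever the number of successes is at least $M/2+\sqrt{M\log(1/\alpha)/2}$. Our choice of $M$ ensures
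$$\frac{M}{16B}\ge\sqrt{\frac{M\log(1/\alpha)}2}+\sqrt{\frac{M\log(1/\gamma)}2}.$$
A second application of Hoeffding's inequality gives power at least $1-\gamma$. ∎

### B.2 Proofs in Section 4.2

**Proof of Theorem 3.**

*Local equations.* The ideal of $V$ is generated by real polynomials. Each regular point therefore has a neighborhood $O$ in the interior of $\Delta$ with the following properties. All points of $V_+\cap O$ are regular of the same codimension $c$. They are cut out in $O$ by real polynomials $f=(f_1,\dots,f_c)$ that vanish on $V$. The differentials of these polynomials along $H_0$ are independent throughout $O$.

Homogenize them to a common degree $b$. Then $f=\beta_a$ for a vector statistic $a(X_1,\dots,X_b)$. For $y\in O$, define
$$\Gamma(y)=\operatorname{diag}(y)-yy^\top,\qquad\Sigma=\nabla f^\top\Gamma\nabla f\succ0,\qquad t_n(y)=\sqrt n\,\Sigma(y)^{-1/2}f(y).$$

*A Stein equation.* Choose a smooth radial function $\chi:\mathbb R^c\to(0,1)$ that is constant near zero, equals $\alpha$ outside a ball, and has standard Gaussian mean $\alpha$. Such functions approximate $\mathbf 1\{\|t\|^2>q_{c,\alpha}\}$ arbitrarily well in Gaussian $L^1$. Indeed, smooth the indicator, shrink it slightly toward $\alpha$, set it to $\alpha$ far away, and adjust the threshold to restore the mean.

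With $\rho=\|t\|$, put
$$g(t)=-t\,\rho^{-c}e^{\rho^2/2}\int_0^\rho(\chi(s)-\alpha)s^{c-1}e^{-s^2/2}\,ds.$$
This field is smooth. It has compact support because the full integral is zero. Differentiation gives
$$t^\top g(t)-\operatorname{div}g(t)=\chi(t)-\alpha.$$

*A statistic with zero null mean.* Let $\kappa$ be smooth with compact support in $O$. Put $w(y)=\kappa(y)\Sigma(y)^{-1/2}g(t_n(y))$, extended by zero. Let $x$ be the type of $X_{b+1},\dots,X_n$, and let $\psi$ be the permutation average of
$$\sqrt n\,a(X_1,\dots,X_b)^\top w(x).$$
By independence, $\beta_\psi=0$ on $\mathcal P$.

We now expand $\psi$ uniformly in the type $y$ of the full sample. Let $Z=\sum_{j\le b}(\mathbf e_{X_j}-y)$, where $\mathbf e_i$ is the $i$th unit vector. Then $x=y-Z/(n-b)$. The first and second derivatives of $w$ are $O(\sqrt n)$ and $O(n)$, so
$$w(x)=w(y)-w'(y)Z/n+O(1/n).$$
Since $g$ has compact support,
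$$w'(y)=\sqrt n\,\kappa\,\Sigma^{-1/2}g'(t_n(y))\,\Sigma^{-1/2}\nabla f^\top+O(1).$$

Under a uniform permutation, $(X_1,\dots,X_b)$ is within $O(1/n)$ in total variation of $b$ independent draws from $y$. For independent draws, $\mathbb Ea=f(y)$ and $\mathbb E[Za^\top]=\Gamma(y)\nabla f(y)$. Substitution gives
$$\psi=\kappa(y)\big(t_n^\top g(t_n)-\operatorname{div}g(t_n)\big)+O(n^{-1/2})=\kappa(y)\big(\chi(t_n(y))-\alpha\big)+O(n^{-1/2}).\tag{3}$$

*Patching.* Fix a compact set $A$ of regular points. Choose finitely many neighborhoods as above, with cutoffs $\kappa_i\ge0$ such that $\sum_i\kappa_i\le1$ everywhere and $\sum_i\kappa_i=1$ near $A$. Use the same $\chi$ for neighborhoods of the same codimension. Put $\varphi_n=\alpha+\sum_i\psi_i$.

By (3), $\varphi_n$ is within $O(n^{-1/2})$ of a convex combination of numbers in a fixed compact subset of $(0,1)$. For large $n$ it is therefore a test, and it is similar of level $\alpha$.

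Under $P+v/\sqrt n$ with $P\in A$, the type tends to $P$. In each neighborhood containing $P$, the central limit theorem gives $t_n\Rightarrow N(\mu,I_c)$, where $\mu=\Sigma^{-1/2}\nabla f^\top v$ and $\|\mu\|^2=\lambda(P,v)$. Since $\chi$ is radial, the power tends to $\mathbb E\chi(N(\mu,I_c))$. The same argument applies along convergent sequences of pairs $(P,v)$. Convergence is thus uniform for $P\in A$ and bounded $v$.

Finally, exhaust the regular points by compact sets, let the bound on $v$ grow, and let each $\chi$ approach its indicator. A diagonal sequence proves the theorem. ∎

### B.3 Proofs in Section 4.3

Pólya (1928) proved that if a real homogeneous polynomial is strictly positive on $\Delta$, then its product with some power of $\sum_i z_i$ has nonnegative coefficients. Mossel & Peres (2005) use this theorem to simulate coins.

**Lemma 4.** If a statistic $w$ satisfies $\beta_w\le1/2$ on $V_+$, there is a nonnegative statistic $g$ on finitely many observations with $\beta_g=1-\beta_w$ on $\mathcal P$.

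*Proof.* Let $F$ be the sum of squares of finitely many real generators of the ideal of $\mathcal P$. Its zero set in $\Delta$ is $V_+$. By compactness, $1-\beta_w+\Lambda F>0$ on $\Delta$ for large $\Lambda$. Homogenize with $\sum_i z_i$ and apply Pólya's theorem. Every homogeneous polynomial with nonnegative coefficients is the mean of a nonnegative statistic. ∎

**Proof of Theorem 4.**

*Converse.* By Proposition 1, exactness extends to every $P\in V_+$. Suppose $K(Q)<\infty$, and let $P$ attain it. Jensen's inequality gives $\mathbb E_Q\log E_n\le nK(Q)$. For p-values, the standard change of measure gives
$$Q^n\big(p_n\le e^{-n(K(Q)+2\epsilon)}\big)\le Q^n\Big(\log\frac{Q^n}{P^n}>n(K(Q)+\epsilon)\Big)+e^{-n\epsilon}\to0.$$

*A conservative product.* On a sample of size $d$ and type $y$, let
$$w=\tfrac12(d+1)^{-k}\exp\big(d\min\{K(y),d\}\big).$$
There are at most $(d+1)^k$ types, and type $y$ has $P$-probability at most $e^{-d\,\mathrm{KL}(y\|P)}$. So $\beta_w\le1/2$ on $V_+$. The function $K$ is lower semicontinuous because $V_+$ is compact. Fatou's lemma therefore gives
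$$\liminf_{d\to\infty}\tfrac1d\mathbb E_Q\log w\ge K(Q).$$

Let $g$ be given by Lemma 4, and let $m$ be the number of observations it uses. Choose $d=d(n)\to\infty$ so slowly that $d\le\log n$ and $m,\|w\|_\infty,\|g\|_\infty\le\sqrt n$. This choice does not depend on $Q$. We consider only large $n$.

Reserve the last $n'=\lceil\sqrt n\rceil$ observations. From the start of the sample, form $J=\lfloor(n-n'-m)/d\rfloor$ consecutive blocks of size $d$. Let $w_l$ be the value of $w$ on block $l$. Let $g_l$ be the value of $g$ on the $m$ observations starting at the beginning of that block. Put
$$M_l=w_1\cdots w_l,\qquad M_0=1,\qquad I=\lfloor\log M_J\rfloor\le n^2.$$
We have $Jd/n\to1$ and $|\log w|=O(\log^2n)$. By Chebyshev's inequality,
$$Q^n(I\ge\rho n)\to1\qquad\text{for every }\rho<K(Q).\tag{4}$$

*Equalizing the means.* For $1\le i\le n^2$, let $\tau_i$ be the first $l\le J$ with $M_l\ge e^i$, or $J$ if there is none. Define
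$$G_i=M_{\tau_i}+\sum_{l\le\tau_i}M_{l-1}g_l=1+\sum_{l\le\tau_i}M_{l-1}(w_l+g_l-1).$$
The factor $\mathbf 1\{l\le\tau_i\}M_{l-1}$ depends only on observations before block $l$. The factor $w_l+g_l-1$ is independent of those observations and has null mean zero. Hence $\mathbb E_PG_i=1$ for all $P\in\mathcal P$.

Moreover, $M_{l-1}<e^i$ for $l\le\tau_i$, and $I=i$ implies $M_{\tau_i}\ge e^i$. Therefore
$$\mathbf 1\{I=i\}\le e^{-i}G_i\le\|w\|_\infty+J\|g\|_\infty\le n^2.\tag{5}$$

*A pivotal statistic.* On the reserved observations, let $\varphi$ be the test of Theorem 2 with level $\eta=n^{-5}$ and $\gamma=1/n$. Define
$$\pi_i=\Big(1-\frac1n\Big)\Big[\mathbf 1\{I=i\}\varphi+\eta\big(e^{-i}G_i-\mathbf 1\{I=i\}\big)\Big].$$
By (5), $\pi_i\ge0$ and $\sum_i\pi_i\le(1-1/n)(1+1/n)\le1$. Draw $T=i$ with probability $\pi_i$, and put $T=0$ otherwise. Since $\varphi$ is independent of $I$, every null distribution gives
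$$\Pr(T=i)=\nu_i:=(1-1/n)\,\eta e^{-i}\qquad(1\le i\le n^2).$$
Thus $T$ is pivotal. Put $\nu_0=1-\sum_{i\ge1}\nu_i$.

If $K(Q)>0$, then $Q\notin V$, so $h(Q,V)>0$ because $V$ is closed. Theorem 2 gives $\mathbb E_Q\varphi\to1$. Together with (4), this shows that $T=I$ with $Q$-probability tending to one.

With an independent uniform variable $U$, set
$$p_n=\sum_{i>T}\nu_i+U\nu_T,\qquad E_n=\frac12+\frac{\mathbf 1\{T\ge1\}}{2n^2\nu_T}.$$
Then $p_n$ is an exact p-value and $E_n$ is a pivotal exact e-value. They satisfy
$$p_n\le e^{-T},\qquad\log E_n\ge T-\log(2n^2).$$
Since $T\ge0$, (4) shows that both rates are at least $K(Q)$. The converse gives equality. ∎

**Proof of Corollary 1.** Jensen's inequality gives $\ell_n\le n\min_i\mathrm{KL}(Q\|P_i)$.

Relative entropy is the supremum of its values over finite partitions. Hence, for any $\rho<\min_i\mathrm{KL}(Q\|P_i)$, a common finite partition makes all $L$ divergences exceed $\rho$. The induced null is finite and so equals its Zariski closure. Theorem 4 gives $\liminf_n\ell_n/n\ge\rho$.

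The e-values constructed there take finitely many values. By Dvoretzky et al. (1951), a finite-valued randomized statistic can be replaced by a nonrandomized one with the same law under each of finitely many atomless measures. Apply this to $P_1^n,\dots,P_L^n,Q^n$. ∎
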